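\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\spn}{span}

\title{A Pigeonhole Proof of Identifiability for Unlabeled Finite Mixtures under Marginal Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identifiability theorem of Kanamori, Hirose and Yamamoto. The theorem says that, if product densities satisfy a subset-rank condition, then no nontrivial affine combination of them is a product density. The original proof builds coefficient matrices in a product basis and applies Sylvester's rank inequality. We instead read the marginals of one coordinate from left to right and those of another from right to left. By the pigeonhole principle some term is new in both readings, and such a term cannot cancel. No matrix or rank theorem is used. The theorem is obtained at full strength, including signed weights and coordinate pairs that vary with the subset, and the recovery of marginally independent components from observed mixtures follows in a few lines.
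\end{abstract}

\section{Introduction}

In weakly supervised learning, the data often come from several mixtures of the same unknown distributions, with unknown proportions. When the mixing matrix has full column rank, each latent component is an affine combination of these mixtures. The difficulty is to recognize which combinations are components.

Kanamori, Hirose and Yamamoto~\cite{KHY} showed that independence can serve as the test. Their main structural result \cite[Theorem~1]{KHY} concerns product densities. It assumes that every subfamily of $n\ge2$ components has two coordinates whose marginal spans have dimensions adding up to more than $n+1$. It concludes that an affine combination of product form puts all of its weight on one component. Their recovery results under marginal independence \cite[Theorem~2 and Corollary~1]{KHY} rest on this theorem.

Our contribution is a simpler proof. If a combination of $n$ products is again a product, then $n+1$ products add up to zero. Write these terms in a row. Mark a term if its first factor is outside the span of the first factors to its left. Mark it also if its second factor is outside the span of the second factors to its right. The hypothesis gives more than $n+1$ marks, so some term is marked twice. A linear functional in the first variable keeps this term and erases everything to its left. What remains expresses its second factor through those to its right, which is a contradiction. In particular, the threshold $n+1$ is just the number of terms.

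Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:affine} states the theorem and compares the proofs, Section~\ref{sec:recovery} derives the recovery results, and Section~\ref{sec:conclusion} closes the paper. Complete proofs are in Appendices~\ref{app:affine} and~\ref{app:recovery}.

\section{Related Work}
\label{sec:related}

We group earlier results by whether they bear on the statistical problem or on the proof.

\paragraph{Mixture proportions and multi-view models.}
Mixture proportions are commonly identified through irreducibility~\cite{BLS}. For two components, Hirose, Narahara and Kanamori~\cite{HNK} use conditional independence instead. Hall and Zhou~\cite{HZ} and Allman, Matias and Rhodes~\cite{AMR} identify a single mixture from three or more conditionally independent views. In the setting of~\cite{KHY}, which we adopt, several mixtures are observed and two coordinates can suffice.

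\paragraph{Products in the span of products.}
The linear-algebraic fact behind the theorem is known in quantum information. If a combination of $n$ product vectors with nonzero coefficients is a product vector, then the dimensions of any two factor spans add up to at most $n+1$. Cohen \cite[Theorems~1 and~5]{Cohen} proves this by Sylvester's inequality, and~\cite{KHY} follows his argument. Cohen attributes the statement to Wu \cite[Proposition~3]{Wu}, whose proof we have not seen. We reach the same inequality by a different count.

\paragraph{Splitting theorems for product tensors.}
Lovitz and Petrov~\cite{LP} prove a stronger result that involves all coordinates at once, using ear decompositions of matroids. The base case of their proof \cite[Claim~8]{LP} is the closest earlier argument to ours. It isolates one term of a minimal linear dependence by means of linear functionals. Our last step uses this same standard device. The difference lies in how the term is found; see Remark~\ref{rem:LP}.

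\paragraph{Greedy scans in opposite orders.}
Keeping each vector that is outside the span of its predecessors is the usual greedy construction of a basis. Pairing an order with its reverse is familiar from matroid duality: the complement of a greedy basis is the greedy basis of the dual matroid for the reversed order. See~\cite{Oxley} for background, and~\cite{EO} for a related partition of an ordered complex into trees and cotrees. We borrow this idea, but need none of the theory. We know of no earlier use of it to prove the present theorem.

\section{Affine Identifiability from Two Opposite Scans}
\label{sec:affine}

We begin with the density classes, in the notation of~\cite{KHY}. Write $[m]=\{1,\ldots,m\}$, and let $\bm e_1,\ldots,\bm e_m$ be the standard basis of $\mathbb R^m$. Let $(\mathcal X_k,\mathcal B_k,\mu_k)$, $k\in[d]$, be measure spaces, $\sigma$-finite as usual, with product measure $\mu$. Functions that agree almost everywhere are identified. For $q\in L_1(\mu)$, the marginal $q_k$ is obtained by integrating out every coordinate except the $k$th. Put
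\[
 \mathcal S=\Bigl\{q\in L_1(\mu)\Bigm|\int q\,\mathrm d\mu=1\Bigr\},\qquad
 \mathcal P=\{q\in\mathcal S\mid q\ge0\},\qquad
 \mathcal E=\Bigl\{q\in\mathcal S\Bigm|q(\bm x)=\prod_{k=1}^d q_k(x_k)\Bigr\}.
\]
Members of $\mathcal E$ may take negative values.

Given components $p_1,\ldots,p_m\in\mathcal P$, let $p_{ik}$ be the $k$th marginal of $p_i$. For $\bm\theta\in\mathbb R^m$ and nonempty $I\subseteq[m]$, set
\[
 p_{\bm\theta}=\sum_{i=1}^m\theta_ip_i,\qquad
 \mathcal M=\Bigl\{p_{\bm\theta}\Bigm|\sum_{i=1}^m\theta_i=1\Bigr\},\qquad
 \delta_k(I)=\dim\spn\{p_{ik}\mid i\in I\}.
\]

\begin{theorem}[{\cite[Theorem~1]{KHY}}]
\label{thm:affine}
Let $d\ge2$ and $p_1,\ldots,p_m\in\mathcal P\cap\mathcal E$. Suppose that each $I\subseteq[m]$ with $|I|\ge2$ has a pair of coordinates $s\ne t$, which may vary with $I$, satisfying
\begin{equation}
 \delta_s(I)+\delta_t(I)>|I|+1.
 \label{eq:rank}
\end{equation}
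If the entries of $\bm\theta\in\mathbb R^m$ sum to one and $p_{\bm\theta}\in\mathcal E$, then $\bm\theta$ is one of $\bm e_1,\ldots,\bm e_m$. Consequently, $\mathcal M\cap\mathcal E=\{p_1,\ldots,p_m\}$.
\end{theorem}

Appendix~\ref{app:affine} contains the proof. It needs two facts of linear algebra. First, appending a vector to a list raises the dimension of the span by one if the vector is outside that span, and by zero otherwise. Second, a vector outside a subspace is separated from it by a linear functional.

\begin{remark}[Comparison with the matrix proof]
The proof in~\cite{KHY}, following~\cite{Cohen}, has four steps.
\begin{enumerate}
 \item[(a)] Choose bases of both marginal spans, form the coefficient matrices $A$ and $B$, and identify their ranks.
 \item[(b)] Use the linear independence of the products of the basis functions.
 \item[(c)] Show that the bivariate marginal has coefficient matrix $A\operatorname{diag}(\theta_i:\theta_i\ne0)B^T$ and that this matrix has rank one.
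 \item[(d)] Quote Sylvester's inequality, which supplies the actual bound.
\end{enumerate}
Step~(b) is normally justified by fixing one variable and reading off a coefficient in the other. Our proof performs that operation once, directly on the original identity. Steps (a), (c) and~(d), together with the proof of Sylvester's inequality, are replaced by the pigeonhole principle.
\end{remark}

\begin{remark}[Comparison with the circuit argument]
\label{rem:LP}
Claim~8 of~\cite{LP} is stated for circuits, that is, minimal dependent sets. The relation arising in Theorem~\ref{thm:affine} need not be minimal, so using the claim as stated requires a further reduction. One can instead adapt its proof to nonminimal relations. That adaptation is the nearest relative of our proof, and the saving over it is small. It rearranges the terms so that a basis of the first factors comes first, and then argues about every index of that basis. The opposite scans work in any order and deliver a single index at which the relation fails.
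\end{remark}

\section{Recovery from Observed Mixtures}
\label{sec:recovery}

We next drop the assumption that the components are products and turn to the observed distributions.

\subsection{The Mixture Model}

Let $p_1,\ldots,p_m\in\mathcal P$. Let $\Theta\in[0,1]^{L\times m}$ have full column rank and satisfy $\Theta\bm1_m=\bm1_L$, where $\bm1$ denotes an all-ones vector. The observed densities are the entries of $\bm U=\Theta(p_1,\ldots,p_m)^T$, and their affine hull is
\[
 \mathcal U=\{\bm r^T\bm U\mid\bm r\in\mathbb R^L,\ \bm r^T\bm1_L=1\}.
\]
For $s<t$, write $q_{st}$ for the marginal of $q$ on the coordinates $(x_s,x_t)$. Let $\mathcal E_{st}$ be the class $\mathcal E$ of the space $\mathcal X_s\times\mathcal X_t$; it consists of the products $f(x_s)g(x_t)$ in which each factor integrates to one. Finally, put
\[
 \mathcal U_{st}=\{q_{st}\mid q\in\mathcal U\},\qquad
 R_{st}=\{i\in[m]\mid (p_i)_{st}\in\mathcal E_{st}\}.
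\]

\subsection{Recovery under Marginal Independence}

\begin{theorem}[{\cite[Theorem~2]{KHY}}]
\label{thm:marginal}
In the above model, fix $s<t$ and assume the following.
\begin{enumerate}
 \item[(i)] Subset rank: \eqref{eq:rank} holds for this pair whenever $I\subseteq R_{st}$ and $|I|\ge2$.
 \item[(ii)] No cancellation: if $\bm\beta^T\bm1_m=1$ and $\beta_i\ne0$ for some $i\notin R_{st}$, then $(p_{\bm\beta})_{st}\notin\mathcal E_{st}$.
\end{enumerate}
Then, whenever $\bm r^T\bm1_L=1$,
\begin{equation}
 (\bm r^T\bm U)_{st}\in\mathcal E_{st}
 \quad\Longleftrightarrow\quad
 \Theta^T\bm r=\bm e_i\ \text{ for some }i\in R_{st}.
 \label{eq:criterion}
\end{equation}
Moreover, $\bm r_i=\Theta(\Theta^T\Theta)^{-1}\bm e_i$ satisfies $\bm r_i^T\bm1_L=1$ and $\bm r_i^T\bm U=p_i$, and
\[
 \mathcal U_{st}\cap\mathcal E_{st}=\{p_{is}(x_s)p_{it}(x_t)\mid i\in R_{st}\}.
\]
\end{theorem}

Letting the pair vary gives the identifiability of the components.

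\begin{corollary}[{\cite[Corollary~1]{KHY}}]
\label{cor:all}
If (i) and (ii) hold for all pairs $s<t$, then
\[
 \bigcup_{s<t}\{q\in\mathcal U\mid q_{st}\in\mathcal E_{st}\}
 =\Bigl\{p_i\Bigm|i\in\bigcup_{s<t}R_{st}\Bigr\}.
\]
Thus $\bm U$ determines the set of all components when the sets $R_{st}$ cover $[m]$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:recovery}. The deduction from Theorem~\ref{thm:affine} is that of~\cite{KHY}, and is included for completeness.

\section{Concluding Remarks}
\label{sec:conclusion}

We have reproved the component identifiability theorems of~\cite{KHY} with their hypotheses and conclusions unchanged. The original proof is already brief once Sylvester's inequality is granted. The present one is as brief with nothing of that kind granted, and it exhibits the term that obstructs independence. The statistical guarantees and the irreducibility-based completion results of~\cite{KHY} have separate proofs, which we have not revisited.

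\begin{thebibliography}{10}

\bibitem{AMR}
E.~S. Allman, C.~Matias, and J.~A. Rhodes.
Identifiability of parameters in latent structure models with many observed variables.
\emph{Ann. Statist.}, 37:3099--3132, 2009.

\bibitem{BLS}
G.~Blanchard, G.~Lee, and C.~Scott.
Semi-supervised novelty detection.
\emph{J. Mach. Learn. Res.}, 11:2973--3009, 2010.

\bibitem{Cohen}
S.~M. Cohen.
Conditions for uniqueness of product representations for separable quantum channels and separable quantum states.
\emph{J. Math. Phys.}, 55, 2014. Numbering as in arXiv:1210.0644.

\bibitem{EO}
H.~Edelsbrunner and K.~\"Olsb\"ock.
Tri-partitions and bases of an ordered complex.
\emph{Discrete Comput. Geom.}, 64:759--775, 2020.

\bibitem{HZ}
P.~Hall and X.-H. Zhou.
Nonparametric estimation of component distributions in a multivariate mixture.
\emph{Ann. Statist.}, 31:201--224, 2003.

\bibitem{HNK}
Y.~Hirose, A.~Narahara, and T.~Kanamori.
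Mixture proportion estimation and weakly-supervised kernel test for conditional independence.
arXiv:2604.07191, 2026.

\bibitem{KHY}
T.~Kanamori, Y.~Hirose, and S.~Yamamoto.
Identifiability and estimation for unlabeled finite mixtures under marginal independence.
arXiv:2606.07914, 2026.

\bibitem{LP}
B.~Lovitz and F.~Petrov.
A generalization of Kruskal's theorem on tensor decomposition.
\emph{Forum Math. Sigma}, 11, 2023. Numbering as in arXiv:2103.15633.

\bibitem{Oxley}
J.~Oxley.
\emph{Matroid Theory}. Second edition, Oxford University Press, 2011.

\bibitem{Wu}
S.~Wu.
\emph{Phys. Lett. A}, 321:301, 2004. Cited through~\cite{Cohen}.

\end{thebibliography}

\appendix

\section{Proof for Section~\ref{sec:affine}}
\label{app:affine}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Label the support of $\bm\theta$ as $I=\{1,\ldots,n\}$. The weights sum to one, so it suffices to rule out $n\ge2$. Suppose $n\ge2$, and take $s,t$ as in~\eqref{eq:rank}. Put $p_0=p_{\bm\theta}$ and $\theta_0=-1$, and let $f_i$ and $g_i$ be the $s$th and $t$th marginals of $p_i$. Since $p_0,\ldots,p_n\in\mathcal E$, integrating the other coordinates out of $\sum_{i=0}^n\theta_ip_i=0$ gives
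\begin{equation}
 \sum_{i=0}^n\theta_i\,f_i(x)\,g_i(y)=0.
 \label{eq:zero}
\end{equation}

With $\spn\emptyset=\{0\}$, define two subsets of $\{0,\ldots,n\}$ by
\[
 F=\bigl\{j\bigm|f_j\notin\spn\{f_i\mid i<j\}\bigr\},\qquad
 G=\bigl\{j\bigm|g_j\notin\spn\{g_i\mid i>j\}\bigr\}.
\]
As we read $f_0,\ldots,f_n$, the span gains one dimension at each index of $F$ and none elsewhere, so $|F|\ge\delta_s(I)$. Reading $g_n,\ldots,g_0$ gives $|G|\ge\delta_t(I)$. Hence $|F|+|G|>n+1$, and some index $j$ lies in both sets.

Since $j\in F$, there is a linear functional $\lambda$ on $\spn\{f_0,\ldots,f_n\}$ with $\lambda(f_j)=1$ and $\lambda(f_i)=0$ for $i<j$. For almost every $y$, \eqref{eq:zero} is a linear relation among the $f_i$, by Fubini's theorem. Applying $\lambda$ to it yields
\[
 \theta_jg_j+\sum_{i>j}\theta_i\lambda(f_i)\,g_i=0.
\]
As $\theta_j\ne0$, this contradicts $j\in G$.

Thus $\bm\theta$ is a standard basis vector. Each $p_i$ lies in $\mathcal M\cap\mathcal E$ by hypothesis, so the set identity follows.
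\end{proof}

The following example illustrates the scans when neither marginal family is linearly independent.

\begin{example}
On $\{1,2,3\}$, let $v_1,v_2,v_3$ be the point masses and $v_4$ the uniform distribution. Put $p_i(x,y)=v_i(x)v_i(y)$ for $i\in[4]$. Then $\delta_1(I)=\delta_2(I)=\min\{|I|,3\}$, so \eqref{eq:rank} holds for all $|I|\ge2$. For equal weights $1/4$, both lists of marginals, indexed from $0$ to $4$, are
\[
 v_4,\ v_1,\ v_2,\ v_3,\ v_4.
\]
The sets $F=\{0,1,2\}$ and $G=\{2,3,4\}$ meet at $j=2$. The functional $\lambda(f)=f(2)-f(3)$ turns \eqref{eq:zero} into $(v_2-v_3)/4=0$, which is false. Hence this mixture is not a product.
\end{example}

\section{Proofs for Section~\ref{sec:recovery}}
\label{app:recovery}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
For any $\bm r\in\mathbb R^L$, the vector $\bm\beta=\Theta^T\bm r$ satisfies
\begin{equation}
 \bm r^T\bm U=p_{\bm\beta},\qquad
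 \bm r^T\bm1_L=\bm r^T\Theta\bm1_m=\bm\beta^T\bm1_m.
 \label{eq:transfer}
\end{equation}
Suppose that $\bm r^T\bm1_L=1$ and $(p_{\bm\beta})_{st}\in\mathcal E_{st}$. By~(ii), $\bm\beta$ is supported on $R_{st}$. By~(i), Theorem~\ref{thm:affine} with $d=2$ applies to the product densities $(p_i)_{st}$, $i\in R_{st}$. It gives $\bm\beta=\bm e_i$ for some $i\in R_{st}$. The reverse implication in~\eqref{eq:criterion} is the definition of $R_{st}$.

Since $\Theta$ has full column rank, $\bm r_i$ is well defined, and $\Theta^T\bm r_i=\bm e_i$. By~\eqref{eq:transfer}, $\bm r_i^T\bm1_L=1$ and $\bm r_i^T\bm U=p_i$. Thus every $i\in R_{st}$ occurs in~\eqref{eq:criterion}, which proves the formula for $\mathcal U_{st}\cap\mathcal E_{st}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For each pair $s<t$, Theorem~\ref{thm:marginal} and~\eqref{eq:transfer} give
$\{q\in\mathcal U\mid q_{st}\in\mathcal E_{st}\}=\{p_i\mid i\in R_{st}\}$.
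Take the union over all pairs. The left-hand side depends only on $\bm U$.
\end{proof}

\end{document}
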